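# Sharp Hölder Regularity for Convex Programs with Generic Binding Constraints

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

Let a proper lower semicontinuous convex function $f$ on $R^n$ be minimized subject to $m$ linear equations $Ax=b$. It is shown that for almost every $A$ the optimal solution is a Hölder function of $b$, of every order less than $1/(m+1)$, on each bounded set of right-hand sides where the optimal value is bounded above and bounded away from $\inf f$. The objective is not perturbed, and no constraint qualification, smoothness, strict convexity or polyhedrality is assumed. Whenever $n>m$, the order $1/(m+1)$ itself can fail for almost every $A$. The underlying estimate concerns a bounded objective on a bounded convex set, with centered Gaussian constraints. After normalization its constant depends only on $m$, and it holds in separable Hilbert space. Applications are made to nonlinear constraints and to stochastic programs with recourse.

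## 1. INTRODUCTION

The main result of this paper, Theorem 1, describes how the solution of a convex program

$$\phi(b)=\inf\{f(x)\mid Ax=b\}\tag{1}$$

depends on $b\in R^m$ when the matrix $A$ lies outside a set of measure zero. The objective may take the value $+\infty$, so that $x\ge0$ and any other fixed convex constraints are included in $f$. Most of the work goes into Theorem 2, an estimate in which the number of variables plays no part.

As in [16], the program is *dualizable* if $\phi(b)=\sup_\lambda\inf_x\{f(x)+\lambda\cdot(b-Ax)\}$. We call $b$ *binding* if $\inf f<\phi(b)<+\infty$. A set $S$ of right-hand sides is *admissible* if it is bounded, $\sup_S\phi<+\infty$, and $\inf_S\phi>\inf f$. Such a set may contain boundary points of the domain of $\phi$ at which there are no Lagrange multipliers.

Walkup and Wets [16] showed that if $f$ is Lipschitz on a polyhedron and $+\infty$ elsewhere, then $\phi$ is of the same kind unless it takes the value $-\infty$. They argued from [17] that no other convex set can replace the polyhedron in a condition meant to work for every $A$. We ask what remains true with no regularity condition on $f$, if a null set of matrices is given up.

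Hölder estimates for optimal solutions are usually deduced from a growth condition and a constraint qualification [3]. Such conditions hold for almost all values of the parameters in smooth [15] and semialgebraic [5] problems, but a varying right-hand side may have to cross the excluded values. In Theorem 1 the null set consists of matrices only.

The closest earlier results are geometric. Ewald, Larman and Rogers [6] proved that the directions of the segments on a convex surface form a null set. Larman and Rogers [10] treated segments parallel to a fixed hyperplane; see also [13]. Applied to the epigraph of $f$, these ideas account for the uniqueness in part (i) below. The rest of (i) is related to the generic closedness of linear images of cones [4], and we do not regard (i) as new. The optimal solutions of (1) trace out a shadow boundary of the epigraph. The measure of generic shadow boundaries is studied in [9], and their Hölder regularity in a prescribed direction, under uniform convexity, in [7]. We know of no published estimate like (ii) or (iii) for arbitrary convex functions.

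Theorem 3, proved in §4, shows that the range of exponents in (ii) is exact. Applications are given in §5.

THEOREM 1. *Let $f:R^n\to R\cup\{+\infty\}$ be convex, lower semicontinuous and somewhere finite, and let $m\ge1$. Almost every $m\times n$ matrix $A$ has the following properties.*

(i) *The program (1) is dualizable for every $b$. For every binding $b$ it has exactly one optimal solution $x(b)$.*

(ii) *For every admissible $S$ and $0<\alpha<1/(m+1)$ there is a constant $C$ such that*
$$|x(b)-x(b')|\le C|b-b'|^\alpha\qquad(b,b'\in S).\tag{2}$$

(iii) *For the same $S$ and $\alpha$ there is a constant $C$ such that*
$$|x-x(b)|\le C\,[f(x)-\phi(b)]^{\alpha/2}\tag{3}$$
*whenever $b\in S$, $Ax=b$ and $f(x)\le\phi(b)+1$.*

For $0<\gamma\le1$ and $0<\varepsilon\le1/4$, two points $x,x'$ at which $f$ is finite will be called a *$(\gamma,\varepsilon)$-pair* for $f$ and $A$ if

$$\phi(Ax)\ge\gamma,\quad |Ax-Ax'|\le\varepsilon,\quad f(x)\le\phi(Ax)+\gamma\varepsilon^2,\quad f(x')\le\phi(Ax')+\gamma\varepsilon^2 .$$

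THEOREM 2. *Let $K$ be a bounded closed convex subset of a separable Hilbert space $H$. Let $f$ be convex and lower semicontinuous, with $0\le f\le1$ on $K$, $f=+\infty$ elsewhere, and $\min f=0$. Let the $m$ rows of $A$ be independent copies of a centered Gaussian vector $a$ in $H$, scaled so that*
$$\mathbf E\max_{x,x'\in K}a\cdot(x-x')\le1,$$
*and put $\sigma(x)=[\mathbf E(a\cdot x)^2]^{1/2}$. Fix $0<\gamma\le1$ and $0<p<1$. With probability at least $1-p$, every $(\gamma,\varepsilon)$-pair, for every $0<\varepsilon\le1/4$, satisfies*
$$\sigma(x-x')^{m+1}\le\frac{C_m}{p}\,\varepsilon\log^4\frac1{\gamma\varepsilon},$$
*where $C_m$ depends only on $m$.*

THEOREM 3. *Let $n>m\ge1$.*

(i) *There is a convex $f$ on $R^n$, Lipschitz on a bounded polyhedron and $+\infty$ elsewhere, such that for almost every $A$ both (2) and (3) fail on some admissible set for every $\alpha>1/(m+1)$.*

(ii) *There is a convex $f$ on $R^n$, finite and continuous on a compact convex set and $+\infty$ elsewhere, such that for almost every $A$ the estimate (2) fails on some admissible set $S$ for $\alpha=1/(m+1)$. In fact*
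$$\limsup_{b,b'\in S,\ |b-b'|\to0}\ \frac{|x(b)-x(b')|^{m+1}}{|b-b'|\log(1/|b-b'|)}=\infty .$$

## 2. PROOF OF THEOREM 2

DEFINITIONS. We write $B$ for the closed Euclidean unit ball in any dimension, $\|A\|$ for the operator norm, and $Z^\circ$ for the polar of $Z$. In Lemmas 1–3 the letters $c$ and $C$ denote positive constants depending only on $m$ and $n$.

For a proper convex function $g$ on $R^n$ with conjugate $g^*$, put
$$D(x,y)=g(x)+g^*(y)-x\cdot y,\qquad \partial_hg(x)=\{y\mid D(x,y)\le h\}.$$
The function $D$ is nonnegative, is convex in each variable, and vanishes exactly when $y$ is a subgradient of $g$ at $x$. If $D(x,y)$ and $D(x',y')$ are finite, then
$$D(x,y')+D(x',y)=D(x,y)+D(x',y')+(x-x')\cdot(y-y').\tag{4}$$

We use John's theorem [8]: every convex body in $R^n$ lies between $y+E$ and $y+nE$ for some point $y$ and some ellipsoid $E$ centered at the origin. It implies that $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\ge c$ for every convex body $Z=-Z$.

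The first lemma is a version for functions of the economic cap covering of [6,2]. A polarity between the caps of a body and those of its polar, with a resulting bound on the number of caps of given volume, appears in [1]. Here both kinds of cap are packed at once, by means of Minty's map $(x,y)\mapsto x+y$ [12].

LEMMA 1. *Let $g$ be a proper convex function on $R^n$ and let $0<h\le6$. There is a finite family of pairs $(X,Y)$ of rectangular boxes with the following properties.*

(a) *The two boxes of a pair have parallel axes, and $X$ is centered at the origin. Their respective half-lengths $l_i$ and $s_i$ satisfy $h\le l_is_i\le Ch$.*

(b) *The sum of $\prod_{i=1}^n(l_i+s_i)$ over the family is at most $C$.*

(c) *If $x,x'\in B$ and $\Gamma=\partial_hg(x)\cap\partial_hg(x')\cap B$ is nonempty, then some pair satisfies $x-x'\in X$ and $\Gamma\subset Y$.*

Proof. We may suppose that $g^*$ is finite somewhere on $B$. The function $g_1(x)=\sup_{y\in B}\{x\cdot y-g^*(y)\}$ is then finite and 1-Lipschitz, with $g_1\le g$ everywhere and $g_1^*\le g^*$ on $B$. The function
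$$\max\{g_1(x)-g_1(0),\ 2|x|-3\}$$
majorizes $g_1-g_1(0)$ and agrees with it on $B$. Replacing $g$ by this function therefore does not increase $D$ on $B\times B$. So we may assume that $g$ is 2-Lipschitz and that $D\le6$ on $B\times2B$.

For $x\in B$ write $G(x)=\partial_hg(x)$, and let $y_*$ be a subgradient at $x$. Then $G(x)$ is a compact convex subset of $2B$ containing $y_*+(h/6)(2B-y_*)$, a ball of radius $h/3$. Choose a point $y_x$ and an ellipsoid $E_x$ with
$$y_x+E_x\subset G(x)\subset y_x+nE_x ,$$
and put $E'_x=hE_x^\circ$. Then $E_x\subset2B$ and $E'_x\subset3nB$.

If $D(x,y)\le th$ with $t\ge1$, convexity gives $y_*+(y-y_*)/t\in G(x)$. Hence
$$D(x,y)\le th\quad\text{implies}\quad y\in y_x+2tnE_x .\tag{5}$$

We claim also that
$$D(z,y)\le2h\quad\text{for } z\in x+E'_x/(4n),\ y\in G(x).\tag{6}$$
Indeed, with $v=z-x$, the function $y\mapsto v\cdot y$ varies by at most $h/2$ on $G(x)$. Let $y'$ be a subgradient at $z$. If $D(x,y')=th$ with $t>1$, then $y_*+(y'-y_*)/t\in G(x)$, and (4) gives the contradiction $th\le v\cdot(y'-y_*)\le th/2$. Thus $y'\in G(x)$. Another use of (4) gives $D(z,y)\le D(x,y)+v\cdot(y'-y)\le 2h$.

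Now consider the cells
$$U_x=\big(x+E'_x/(8n)\big)+\big(y_x+E_x/2\big),\qquad x\in B .$$
They all lie in a ball of radius $C$. If $e_1,\dots,e_n$ are the semiaxes of $E_x$, then
$$\operatorname{vol}U_x\ge c\prod_i(e_i+h/e_i)\ge ch^{n/2}.$$
Choose a maximal set $N\subset B$ of points whose cells are pairwise disjoint. It is finite, and
$$\sum_{x\in N}\ \prod_i(e_i+h/e_i)\le C.\tag{7}$$

We next show that, with $\kappa=224n$,
$$U_x\cap U_{\tilde x}\ne\emptyset\quad\text{implies}\quad y_{\tilde x}+E_{\tilde x}\subset y_x+\kappa E_x .\tag{8}$$
Write a common point as $z+y=\tilde z+\tilde y$, according to the definitions of the two cells. By (4) and (6),
$$D(z,\tilde y)\le D(z,y)+D(\tilde z,\tilde y)-|z-\tilde z|^2\le4h .$$
For $\xi\in x+E'_x/(4n)$ and $\eta\in y_{\tilde x}+E_{\tilde x}$ put
$$\beta(\xi,\eta)=3h+(\xi-\tilde x)\cdot(y_x-\eta)-D(\tilde x,y_x).$$
This function is affine in each variable, and by (4),
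$$D(\xi,\eta)=\beta(\xi,\eta)-3h+D(\xi,y_x)+D(\tilde x,\eta).$$
It follows from (6) that $0\le D\le\beta\le D+3h$ on this product of ellipsoids. In particular $\beta(z,\tilde y)\le7h$.

A nonnegative affine function on an ellipsoid is nowhere greater than four times its value at any given point of the concentric ellipsoid of half the size. Applying this in each variable, we get $D(x,\eta)\le\beta(x,\eta)\le112h$. Now (5) yields (8).

Finally let $x,x',\Gamma$ be as in (c), and put $\bar x=(x+x')/2$ and $v=(x-x')/2$. By convexity $\Gamma\subset G(\bar x)$. For $y\in\Gamma$ and $\eta\in G(\bar x)$, identity (4), applied to $x,\bar x$ and to $x',\bar x$, gives $|v\cdot(\eta-y)|\le2h$. Hence $x-x'\in4E'_{\bar x}$. The cell of $\bar x$ meets the cell of some $\nu\in N$. Using (8) in both directions, we obtain
$$x-x'\in4\kappa E'_\nu,\qquad \Gamma\subset y_\nu+(n+1)\kappa E_\nu .$$
For each $\nu\in N$, let $X$ and $Y$ be the boxes circumscribed about these two ellipsoids along their axes. Then (a) and (c) hold, and (b) follows from (7). ∎

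Let $0<\varepsilon\le1$ and $\delta>0$. An $m\times n$ matrix $A$ with $\|A\|\le1$ will be called *$(\varepsilon,\delta)$-exceptional* for $g$ if there are $x,x'\in B\subset R^n$ and $\lambda,\lambda'\in B\subset R^m$ such that
$$|x-x'|\ge\delta,\qquad|A(x-x')|\le\varepsilon,\qquad|\lambda|\ge1/2,$$
and $D\le\varepsilon(\varepsilon+|\lambda-\lambda'|)$ at all four points of $\{x,x'\}\times\{A^T\lambda,A^T\lambda'\}$.

LEMMA 2. *For every proper convex $g$ on $R^n$, the $(\varepsilon,\delta)$-exceptional matrices form a set of outer Lebesgue measure at most $C\varepsilon\,\delta^{-(m+1)}\log(2/\varepsilon)$.*

Proof. We first sort the exceptional matrices into types. Let $\theta$ be the least number of the form $2^k\varepsilon$, $k\ge0$, which is at least $\varepsilon+|\lambda-\lambda'|$. Then $\theta\le6$, so there are at most $C\log(2/\varepsilon)$ possible values of $\theta$.

Apply Lemma 1 with $h=\varepsilon\theta$. Some pair $(X,Y)$ has $v=x-x'\in X$ and $A^T\lambda,A^T\lambda'\in Y$. Take coordinates along its axes; this changes neither the norm nor the measure on matrices. Some index $j$ has $|v_j|\ge\delta/\sqrt n$, and consequently
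$$l_j\ge\delta/\sqrt n .\tag{9}$$
By Lemma 1(b) it is enough to prove that the matrices of one type $(\theta,X,Y,j)$ have outer measure at most
$$C\varepsilon\,\delta^{-(m+1)}\prod_i(l_i+s_i).\tag{10}$$

Let $a_1,\dots,a_n\in B$ be the columns of $A$, and let $\bar y$ be the center of $Y$. Then $|\lambda\cdot a_i-\bar y_i|\le s_i$, and the same holds for $\lambda'$. Put
$$Z=\varepsilon B+\sum_{i\ne j}[-l_ia_i,\,l_ia_i]\subset R^m .$$
This symmetric convex body does not depend on $a_j$. Since $v_ja_j=Av-\sum_{i\ne j}v_ia_i$, we have
$$a_j\in(\sqrt n/\delta)\,Z.\tag{11}$$

Define
$$\zeta=\sum_I h^{(m-1-|I|)/2}\prod_{i\in I}l_i ,$$
where $I$ runs over the sets of at most $m$ indices other than $j$, including the empty set. A sum of segments in $R^d$ has volume at most the sum of the products of their lengths taken $d$ at a time. Enclose the ball in a cube and note that $\varepsilon\le\sqrt h$. It follows that every orthogonal projection of $Z$ on a hyperplane has $(m-1)$-volume at most $C\zeta$. (For $m=1$ this volume is 1.) Moreover
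$$\operatorname{vol}Z\le C\varepsilon\zeta .\tag{12}$$
If $\theta\le2\varepsilon$, then $\varepsilon\le\sqrt h\le2\varepsilon$, and (12) follows from the same bound for sums of segments. If $\theta\ge4\varepsilon$, then $|\lambda-\lambda'|\ge\theta/4$, while
$$l_i|(\lambda-\lambda')\cdot a_i|\le2l_is_i\le C\varepsilon\theta .$$
In that case $Z$ lies in a slab of width $C\varepsilon$, and (12) follows from the bound on projections.

We now show that each exceptional matrix has many approximate multipliers. Let $\mu\in\lambda+(h/24)Z^\circ$. Since $hZ^\circ\subset\theta B\subset6B$, we have $1/4\le|\mu|\le2$. For $i\ne j$ we have $|(\mu-\lambda)\cdot a_i|\le h/l_i\le s_i$. By (11), $|(\mu-\lambda)\cdot a_j|\le\sqrt n\,h/\delta$, and by (9), $s_j\le Ch/\delta$. Thus
$$\tfrac14\le|\mu|\le2,\qquad|\mu\cdot a_i-\bar y_i|\le2s_i\ \ (i\ne j),\qquad|\mu\cdot a_j-\bar y_j|\le Ch/\delta .\tag{13}$$
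By (12), these vectors $\mu$ fill a set of volume at least $ch^m/(\varepsilon\zeta)$.

Let $\Omega$ be the compact set of all $(A,\mu)$ satisfying (11) and (13) with every $a_i\in B$. If $\mu$ and the other columns are fixed, $a_j$ is confined to the intersection of $(\sqrt n/\delta)Z$ with a slab of width $Ch/\delta$. This intersection has volume at most $Ch\zeta\delta^{-m}$. Each remaining column is confined to a set of volume at most $Cs_i$. Hence
$$\operatorname{vol}\Omega\le Ch\zeta\,\delta^{-m}\prod_{i\ne j}s_i .$$
By Fubini's theorem, the matrices of the given type have outer measure at most
$$C\varepsilon\,\delta^{-m}h^{1-m}\zeta^2\prod_{i\ne j}s_i\ \le\ C\varepsilon\,\delta^{-(m+1)}\,h^{-m}(l_j\zeta)^2\prod_is_i ,$$
where we used $h\le l_js_j$ and (9). Finally, writing $J=I\cup\{j\}$ and using $l_is_i\le Ch$,
$$h^{-m}(l_j\zeta)^2\prod_is_i\le C\sum_J\ \prod_{i\in J}\frac{l_i^2s_i}{h}\prod_{i\notin J}s_i\le C\prod_i(l_i+s_i).$$
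This proves (10). ∎

Lemma 2 concerns multipliers of about unit size. Its constant does not depend on $g$, so the restriction can be removed by scaling the objective. This is why no constraint qualification is needed.

LEMMA 3. *Let $g$ be convex and lower semicontinuous on $R^n$, with $g(0)=0$. Suppose that its domain lies in $B$ and that $0\le g\le1$ there. The matrices $A$ with $\|A\|\le1$ which admit a $(\gamma,\varepsilon)$-pair for $g$ with $|x-x'|\ge\delta$ form a set of outer measure at most*
$$C\varepsilon\,\delta^{-(m+1)}\log^2\frac1{\gamma\varepsilon}.$$

Proof. The level sets of $g$ are compact. The value function $\phi$ is therefore proper, convex and lower semicontinuous, and so $\phi(b)=\sup_\lambda\{\lambda\cdot b-g^*(A^T\lambda)\}$. Given the pair, we can thus choose $\lambda,\lambda'$ with
$$D(x,A^T\lambda)\le2\gamma\varepsilon^2,\qquad D(x',A^T\lambda')\le2\gamma\varepsilon^2 .$$
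By (4), $D\le4\gamma\varepsilon^2+\varepsilon|\lambda-\lambda'|$ on $\{x,x'\}\times\{A^T\lambda,A^T\lambda'\}$. Since $g^*\ge0$,
$$|\lambda|\ge\lambda\cdot Ax\ge g(x)-2\gamma\varepsilon^2\ge\gamma/2 .$$

Let $R$ be an integer power of 2 with $R/2\le\max(|\lambda|,|\lambda'|)\le R$. Then $R\ge\gamma/2$. For the function $g/R$ and the multipliers $\lambda/R$ and $\lambda'/R$, the four values of $D$ are at most $8\varepsilon^2+\varepsilon|\lambda-\lambda'|/R$. After interchanging the multipliers if necessary, we see that $A$ is $(3\varepsilon,\delta)$-exceptional for $g/R$.

Let $g_\infty$ be 0 on the domain of $g$ and $+\infty$ elsewhere. If $R>\varepsilon^{-2}$, replacing $g/R$ by $g_\infty$ increases each of the four values by at most $\varepsilon^2$. In that case $A$ is $(3\varepsilon,\delta)$-exceptional for $g_\infty$.

It remains to apply Lemma 2 to $g_\infty$ and to the functions $g/R$ with $\gamma/2\le R\le\varepsilon^{-2}$. There are at most $C\log(1/(\gamma\varepsilon))$ of them. ∎

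We complete the proof of Theorem 2 by reducing it to Lemma 3 with $n=m+1$. From here on the constants in this section depend only on $m$. After a translation we may assume that $0\in K$ and $f(0)=0$.

Fix $\varepsilon$ and $\delta$. Let $\mathcal A$ be the set of $A\in H^m$ admitting a $(\gamma,\varepsilon)$-pair with $\sigma(x-x')\ge\delta$. Let $\mathcal A'$ be the set of $\hat A\in H^{m+1}$ whose first $m$ rows admit a $(\gamma,\varepsilon)$-pair with $|\hat A(x-x')|\ge\delta/2$. Since $K$ is weakly compact, the value of (1) is lower semicontinuous in $(A,b)$. Both sets are therefore projections of Borel sets in complete separable metric spaces. Hence they are universally measurable, and Fubini's theorem may be used.

Form $\hat A$ by adjoining to $A$ one more independent copy $a$ of its rows. For a fixed vector $v$, the probability that $|a\cdot v|\ge\sigma(v)/2$ exceeds $1/2$. Consequently
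$$\mathbf P(A\in\mathcal A)\le2\,\mathbf P(\hat A\in\mathcal A')=2\,\mathbf P(O\hat A\in\mathcal A'),$$
where $O$ is an independent, uniformly distributed orthogonal matrix of order $m+1$.

Now fix $\hat A$ and put
$$\rho=\max\{1,\max_K|\hat Ax|\},\qquad g(z)=\inf\{f(x)\mid\hat Ax=\rho z\}.$$
By weak compactness, $g$ satisfies the hypotheses of Lemma 3 on $R^{m+1}$. Let $U$ consist of the first $m$ rows of $O$. The optimal value for $g$ and $U$ at $b/\rho$ equals the optimal value for $f$ and $U\hat A$ at $b$. Also $g(\hat Ax/\rho)\le f(x)$. So if the pair $x,x'$ shows that $O\hat A\in\mathcal A'$, then $\hat Ax/\rho$ and $\hat Ax'/\rho$ form a $(\gamma,\varepsilon)$-pair for $g$ and $U$, at distance at least $\delta/(2\rho)$.

If $M$ is uniformly distributed on the $m\times(m+1)$ matrices of norm at most 1, then $(MM^T)^{-1/2}M$ has the same distribution as $U$. Any pair for this matrix is also a pair for $M$. Lemma 3 therefore gives
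$$\mathbf P(O\hat A\in\mathcal A'\mid\hat A)\le C\rho^{m+1}\varepsilon\,\delta^{-(m+1)}\log^2\frac1{\gamma\varepsilon}.$$
The $L^q$ norm of a continuous seminorm of a centered Gaussian vector is at most its mean times a constant depending only on $q$ [11, §3.1]. Our normalization thus gives $\mathbf E\rho^{m+1}\le C$, and so
$$\mathbf P(A\in\mathcal A)\le C\varepsilon\,\delta^{-(m+1)}\log^2\frac1{\gamma\varepsilon}.\tag{14}$$

For $k\ge2$, take $\varepsilon=2^{-k}$ and choose $\delta=\delta_k$ so that the right side of (14) equals $p/k^2$. With probability at least $1-p$, none of the corresponding events occurs. If $2^{-k-1}<\varepsilon\le2^{-k}$, every $(\gamma,\varepsilon)$-pair is a $(\gamma,2^{-k})$-pair, and then
$$\sigma(x-x')^{m+1}\le\delta_k^{m+1}\le\frac Cp\,\varepsilon\log^4\frac1{\gamma\varepsilon}.$$
This proves Theorem 2. ∎

## 3. DERIVATION OF THEOREM 1

Let $P$ be the closed convex cone of vectors $v$ such that $f(x+v)\le f(x)$ for all $x$. It is the recession cone of every nonempty level set of $f$ [14, Theorem 8.7]. We claim that for almost every $A$ either $AP=R^m$ or $P\cap\ker A=\{0\}$.

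If both fail, there are unit vectors $v\in P\cap\ker A$ and $\lambda\in R^m$ with $A^T\lambda\in P^\circ$. Suppose that $\|A\|\le1$, and take $x=0$, $x'=v$, $\lambda'=\lambda$. Then for every $\varepsilon$ the matrix $A$ is $(\varepsilon,1)$-exceptional for the function equal to 0 on $P$ and $+\infty$ elsewhere. The claim follows from Lemma 2 and a change of scale.

If $AP=R^m$, then $\phi$ is identically $\inf f$. The choice $\lambda=0$ shows that (1) is dualizable. No $b$ is binding, and there is nothing more to prove.

Suppose that $P\cap\ker A=\{0\}$. The closed convex sets
$$\{x\mid f(x)\le t,\ |Ax|\le r\}\tag{15}$$
contain no half-line and are therefore compact. So $\phi$ is proper, convex and lower semicontinuous, and the infimum is attained wherever it is finite. The equation $\phi=\phi^{**}$ says that (1) is dualizable for every $b$.

Consider rational numbers $t_0<t_1$ and a positive integer $\rho$ such that
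$$K=\{x\mid |x|\le\rho,\ f(x)\le t_1\}$$
contains a point where $f<t_0$. Put $t_*=\min_Kf$. Apply Theorem 2 to $(f-t_*)/(t_1-t_*)$ on $K$, with $\gamma=(t_0-t_*)/(t_1-t_*)$ and with $a$ a small multiple of a standard Gaussian vector. Letting $p\to0$, we find that for almost every $A$ there is a constant $C$ such that all $(\gamma,\varepsilon)$-pairs of this restricted program satisfy
$$|x-x'|^{m+1}\le C\varepsilon\log^4(1/\varepsilon).\tag{16}$$
There are only countably many triples $(t_0,t_1,\rho)$, so one null set serves for all of them.

Now let $A$ lie outside the null sets, and let $S$ be nonempty and admissible. Choose $t_0$ and $t_1$ with $\inf f<t_0\le\inf_S\phi$ and $t_1\ge\sup_S\phi+1$. Since the sets (15) are compact, we can take $\rho$ so large that $K$ contains a point where $f<t_0$ and also every $x$ with $Ax\in S$ and $f(x)\le t_1$. For $b\in S$, restriction to $K$ then changes neither the value nor the optimal solutions.

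Let $x,x'\in K$ with $Ax,Ax'\in S$. For $\alpha<1/(m+1)$, (16) gives
$$|x-x'|\le C\Big(|Ax-Ax'|+\sqrt{f(x)-\phi(Ax)}+\sqrt{f(x')-\phi(Ax')}\Big)^{\alpha}\tag{17}$$
when the quantity in parentheses is small. Since $K$ is bounded, (17) holds for all such $x,x'$ after $C$ is increased. Taking $S=\{b\}$ gives uniqueness for each binding $b$. Taking both points optimal gives (2), and taking $x'=x(Ax)$ gives (3). ∎

REMARK. If $f$ is Lipschitz on a closed convex set and $+\infty$ elsewhere, then $\phi(b)=f(x(b))$ inherits the estimate (2). Thus, for almost every $A$ and on admissible sets, the Lipschitz theorem of [16] has a Hölder counterpart in which the polyhedron is replaced by any closed convex set.

## 4. PROOF OF THEOREM 3

It suffices to take $n=m+1$, since for larger $n$ we can set $f=+\infty$ off a coordinate subspace. For almost every $A$ the kernel is then a line, spanned by a unit vector $e$, and (1) asks for the minimum of $f$ along a line parallel to $e$. We start from a radial function and insert many small troughs in it.

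For $k\ge10$ choose

- $\delta_k=\omega_k=1/(k\log^2k)$ in case (i);
- $\delta_k=2^{-k}$ and $\omega_k=1/6$ in case (ii).

In both cases put $\tau_k=\delta_k^m/(k\log k)$. Then $4\tau_k\le\delta_k\le\omega_k\le1/4$. Define $\rho_{10}=R_{10}=1$ and
$$\rho_{k+1}=\rho_k+\frac{2\delta_k^2}{\omega_k}+\frac{2\delta_{k+1}^2}{\omega_{k+1}},\qquad R_{k+1}(1-2\omega_{k+1})=R_k(1+2\omega_k).$$
The $\rho_k$ increase to a finite limit $\rho_\infty$. Let $\psi$ be the convex increasing function on $[0,\rho_\infty)$ which vanishes at 0 and is linear except at the points $\rho_k$, where its slope jumps from $R_k(1-2\omega_k)$ to $R_k(1+2\omega_k)$.

In case (i) the slopes converge, and we continue $\psi$ linearly with the limiting slope. In case (ii) we have $R_{k+1}=2R_k$ and $\rho_{k+1}-\rho_k=15\cdot4^{-k}$. So $\psi$ extends continuously to $\rho_\infty$, and we put $\psi=+\infty$ beyond it. Let $f_0(x)=\psi(|x|^2/2)$.

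*One trough.* Fix $k$, drop it from the notation, and let $p$ be a point with $|p|^2/2=\rho$. Put
$$v=x-p,\qquad s=p\cdot v+|v|^2/2,\qquad u=\omega p+\tau(1,0,\dots,0),\qquad q=u\cdot v,$$
and define the convex function
$$g_p(x)=\psi(\rho)+R\Big(p\cdot v+\sqrt{q^2+\delta^4}\Big).$$
Since $s=|x|^2/2-\rho$, we have $f_0(x)\ge\psi(\rho)+R(s+2\omega|s|)$, with equality when $\omega|s|\le2\delta^2$. Also $|q-\omega s|\le|v|^2/8+\delta|v|/4$. It follows that
$$g_p-f_0\le R\big(2\delta^2-|v|^2/8-\omega|s|\big).\tag{18}$$
Thus $g_p\le f_0$ outside the open set $W_p=\{|v|<4\delta,\ \omega|s|<2\delta^2\}$.

On the set $V_p=\{|v|\le\delta/2,\ |q|\le\delta^2/8\}$ we have $\omega|s|\le9\delta^2/32$. Hence $V_p\subset W_p$, and on $V_p$
$$g_p-f_0=R\Big(\sqrt{q^2+\delta^4}-|v|^2/2-2\omega|s|\Big)\ge5R\delta^2/16>0 .$$

*The objective.* For each $k$ let $P_k$ be a set of points on the sphere $|p|^2/2=\rho_k$, at mutual distances at least $8\delta_k$. All the sets $W_p$ are then disjoint. Let $f$ be the supremum of $f_0$ and all the $g_p$. It is convex, and $f=g_p$ near $V_p$.

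In case (i), $f$ is finite everywhere. We restrict it to a cube whose interior contains the ball $|x|^2/2\le\rho_\infty$, and it is Lipschitz there. In case (ii) its domain is that ball. It is continuous there by (18), because $R_k\delta_k^2\to0$.

In both cases $\min f=f(0)=0$, while $f\ge\psi(1/2)>0$ on every $W_p$. We take the admissible set $S=\{b\mid\psi(1/2)\le\phi(b)<\infty\}$.

*Optimal solutions in a trough.* Suppose that $e_1\ne0$ and that some $p\in P_k$ satisfies
$$|p\cdot e|\le\tau_k|e_1|/20 .\tag{19}$$
Then $|u\cdot e|\le2\tau$ and $|p\cdot e|/|u\cdot e|\le4/79<1/\sqrt{257}$. The derivative of $g_p$ in the direction $e$ is
$$R\Big(p\cdot e+\frac{q}{\sqrt{q^2+\delta^4}}\,u\cdot e\Big).$$
It therefore vanishes on a hyperplane $q=q_0$ with $|q_0|\le\delta^2/16$. By convexity, every point of $V_p$ on this hyperplane is optimal for its own right-hand side.

Let $x$ be the point of the hyperplane nearest to $p$. Since $|u|\ge3\omega/4$, we have $|x-p|\le\delta/12$. Let $e'$ be the orthogonal projection of $e$ on $u^\perp$, so that $|e-e'|\le8\tau/(3\omega)\le2/3$. The point $x'=x+\delta e'/4$ also lies in $V_p$ and on the hyperplane. Thus $x$ and $x'$ are optimal, their right-hand sides belong to $S$, and
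$$|x-x'|\ge\delta_k/12,\qquad|Ax-Ax'|\le\|A\|\,\delta_k\tau_k/\omega_k .\tag{20}$$
The point $x''=x+\delta e/8$ lies in $V_p$, and the second derivative of $g_p$ in the direction $e$ is at most $4R\tau^2/\delta^2$. Hence
$$Ax''=Ax,\qquad|x''-x|=\delta_k/8,\qquad f(x'')-f(x)\le R_k\tau_k^2 .\tag{21}$$

*Choice of the points.* Take $N_k=\lfloor c\delta_k^{-m}\rfloor$ independent uniform points on the $k$th sphere, independently for different $k$. Let $P_k$ consist of those at distance at least $8\delta_k$ from all the others.

Fix $e$ with $e_1\ne0$. The band (19) has probability $\beta_k$, where $c'\tau_k|e_1|\le\beta_k\le C'\delta_k^m$, and a ball of radius $8\delta_k$ has probability at most $C'\delta_k^m$. Here $c'$ and $C'$ do not depend on $k$ or $e$. Take $c=1/(4C')$.

With probability at least $\beta_k/2$, a specified point falls in the band while no other point falls in the band or within $8\delta_k$ of it. These $N_k$ events are disjoint. So for large $k$, some $p\in P_k$ satisfies (19) with probability at least
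$$N_k\beta_k/2\ge c''|e_1|/(k\log k).$$
These probabilities have an infinite sum. By the Borel–Cantelli lemma, (19) occurs almost surely for infinitely many $k$. By Fubini's theorem, one choice of the sets $P_k$ has this property for almost every $e$, and hence for almost every $A$.

In case (i) the $R_k$ are bounded and $\delta_k\tau_k/\omega_k=\tau_k\le\delta_k^{m+1}\log(1/\delta_k)$. So (20) and (21) contradict (2) and (3) for every $\alpha>1/(m+1)$.

In case (ii), (20) gives $|b-b'|\log(1/|b-b'|)\le C\delta_k^{m+1}/\log k$ for $b=Ax$, $b'=Ax'$ and large $k$, while $|x-x'|\ge\delta_k/12$. This proves the assertion about the upper limit. ∎

## 5. APPLICATIONS TO NONLINEAR CONSTRAINTS AND STOCHASTIC PROGRAMS

Since Theorem 1 leaves the objective untouched and allows it to be infinite, it applies to any program which is jointly convex in its variables and its parameters.

THEOREM 4. *Let $F$ be a proper lower semicontinuous convex function on $R^n\times R^m$. For almost every $m\times n$ matrix $T$, the conclusions of Theorem 1 hold for*
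$$\phi(b)=\inf_xF(x,b-Tx),$$
*regarded as the program with objective $F$ and matrix $[T,I]$.*

Proof. The conclusions hold for $A$ if and only if they hold for $MA$, where $M$ is any invertible matrix. The map $(M,T)\mapsto[MT,M]$ is a diffeomorphism onto an open set of $m\times(n+m)$ matrices. The inverse image of the null set of Theorem 1 is therefore null. It contains $(M,T)$ for every invertible $M$ whenever the conclusions fail for $[T,I]$. Such matrices $T$ form a null set by Fubini's theorem. ∎

In particular, let $f$ be as in Theorem 1 and let $g_1,\dots,g_m$ be finite convex functions. Put $F(x,u)=f(x)$ if $g_i(x)\le u_i$ for all $i$, and $F=+\infty$ otherwise. Then for almost every choice of the vectors $T_i$, the program
$$\inf\{f(x)\mid g_i(x)+T_i\cdot x\le b_i,\ i=1,\dots,m\}$$
satisfies (2) and (3) on admissible sets. Slater's condition is not required.

Next consider a stochastic program with recourse in the sense of [18], with first-stage feasibility set $K_1(b)=\{x\mid Ax=b,\ x\ge0\}$ and objective
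$$z(x)=cx+\mathbf E\,\inf\{qy\mid Wy=p-Tx,\ y\ge0\}.$$
All of $q,W,p,T$ may be random. The function $z$ is convex [18], and it is lower semicontinuous if it never takes the value $-\infty$ [19]. The next theorem needs no fixed recourse, no moment assumption, and no polyhedrality of the second-stage feasibility set.

THEOREM 5. *Suppose that $z$ is nowhere $-\infty$ and is finite at some $x\ge0$. Let $f=z$ on the nonnegative orthant and $f=+\infty$ elsewhere. For almost every first-stage matrix $A$, the conclusions of Theorem 1 hold.*

*Moreover, for each admissible $S$ and $0<\alpha<1/(m+1)$ there is a constant $C$ with the following property. If $b\in S$ and $z-\eta\le\tilde z\le z+\eta$ on $K_1(b)$, where $0\le\eta\le1/2$, then every minimizer of $\tilde z$ on $K_1(b)$ lies within $C\eta^{\alpha/2}$ of $x(b)$.*

Proof. Theorem 1 applies to $f$. A minimizer $\tilde x$ of $\tilde z$ satisfies $z(\tilde x)\le\phi(b)+2\eta$, so the last assertion follows from (3). ∎

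Thus an approximation of the distribution which changes the objective uniformly by at most $\eta$ moves the first-stage decision by at most a constant times a fixed power of $\eta$, for all $b\in S$ at once.

The variable may also be an entire policy. For a multistage program linked by $m$ constraints in expectation, one takes for $H$ below the space of square integrable nonanticipative policies, assumed separable.

THEOREM 6. *Let $f$ be a proper lower semicontinuous convex function with bounded level sets on a separable Hilbert space $H$. Let the rows of $A$ be independent copies of a centered Gaussian vector in $H$ for which $\sigma$ is a norm. With probability one the conclusions of Theorem 1 hold, distances in $H$ being measured by $\sigma$.*

Proof. The level sets are weakly compact. Hence $\phi$ is proper, convex and lower semicontinuous, and the infimum is attained wherever it is finite. Apply Theorem 2 to $K=\{f\le t_1\}$, after normalizing $f$ and scaling the rows, for all rational $t_0,t_1$ with $\min f<t_0<t_1$. This gives (16) and (17) with $\sigma(x-x')$ in place of $|x-x'|$, and the proof ends as in §3. ∎

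Some simple examples mark the limits of Theorem 1. If $n>m$ and $f$ is zero on a ball and $+\infty$ elsewhere, uniqueness fails for every $A$, so the restriction to binding right-hand sides is needed. The objective $|x_1|+|x_2|$ with $A=(1,1)$ shows that some matrices must be excluded. Nor can the existence of Lagrange multipliers be added to the conclusions. If $n>m$ and $f(x)=x_1$ on $B$, with $f=+\infty$ elsewhere, then for almost every $A$ there is no multiplier at any boundary point of $AB$.

Two questions are left open. The first is the best power of the logarithm in Theorem 2. Replacing $p/k^2$ by a more slowly convergent series gives any power greater than 3, while Theorem 3(ii) rules out the power 1. The second is whether (2) holds at $\alpha=1/(m+1)$, for almost every $A$, when $f$ is Lipschitz on a polyhedron.
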